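# Reduction of Probabilistic Chemical Reaction Networks to the Cycle Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Mass-action chemical reaction networks (CRNs) can represent the fixed points of belief propagation (BP). Montes and Sergeant-Perthuis recently shrank such networks by retracting the factor graph onto its loopy core. We reduce past the core and determine how far exact reduction can go. Every connected, positive pairwise model with $K$ states and cycle rank $\beta\ge2$ has a bimolecular CRN with at most $16(K-1)(\beta-1)$ species whose steady states are in bijection with the BP fixed points. With a finite separation of rates, every trajectory converges, and the stable steady states are exactly the local minima of the Bethe free energy. Conversely, on every such graph and for almost all factor tables, a bimolecular CRN whose rates and readout are rational in the tables needs at least $0.63(K-1)\beta$ species to compute even one belief exactly. Both results have versions for factors of any arity.

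## 1. Introduction

A molecular device that acts on noisy signals must perform inference by chemical means. Each of its species has to be designed and kept from interfering with the others, so the number of species is a basic measure of cost. The number of reactants per reaction also matters, since DNA strand displacement directly implements reactions with at most two (Soloveichik et al., 2010).

**Inference with CRNs.** Napp and Adams (2013) compile a factor graph into a CRN with one bundle of species per BP message. Montes and Sergeant-Perthuis (2026), henceforth M–SP, relate the positive steady states of these networks to BP fixed points (their Theorem 5.4). Their main reduction result (Proposition 6.2 and Lemma 6.3) turns the retractions of Sergeant-Perthuis and Boitel (2025) into CRN reductions that preserve BP fixed points.

**Limits of retraction.** A retraction removes a node of degree one. The process therefore stops at the 2-core, which can be arbitrarily large even when the cycle rank is two. No lower bound accompanies the reduction, and it gives no guarantee on dynamics. A fully retracted network can even lose all of its message species (Example B.1).

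**Contributions.** We give (1) a reduction whose size is bounded in terms of the cycle rank, whatever the size of the core; (2) an exact bijection between steady states and BP fixed points, with no conserved totals to choose; (3) convergence from every initial condition, with a characterization of stability; and (4) a lower bound that matches (1) on every graph, up to a factor depending only on the arity.

**Earlier work.** Several ingredients are borrowed.

- Cutting a graph into a tree, and inserting or suppressing nodes of degree two, are familiar in BP (Watanabe and Fukumizu, 2008; Watanabe, 2026a,b).
- Our dynamics holds beliefs nearly fixed while messages adjust to them. This idea comes from belief optimization and from unified propagation and scaling (Welling and Teh, 2001; Teh and Welling, 2001). For BP itself, stable fixed points are Bethe minima, but the converse fails (Heskes, 2002).
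- We use standard multiplication and division reactions (Buisman et al., 2009), composite Lyapunov functions (Saberi and Khalil, 1984), and the Łojasiewicz argument for convergence and stability (see Absil and Kurdyka, 2006).
- Hemery and Fages (2023) show that the functions stabilized by CRNs are the algebraic ones. Gross and Hill (2019) study Bézout bounds for steady states. Our lower bound compares such a bound with the algebraic degree of a belief.
- Watanabe (2026a,b) counts the complex BP fixed points of generic pairwise models, and in the binary case finds a real one for each element of the cycle space. We need arbitrary arity and the degree of a single belief ratio, so we prove the required estimate directly.

## 2. Main Results

Throughout, $\mathcal F$ is a connected factor graph with strictly positive tables $\psi$. Each variable has between $2$ and $K$ states, and each factor has at most $r$ variables, where $r\ge2$. The *cycle rank* of its bipartite graph $G$ is
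$$\beta=\#\text{edges}-\#\text{nodes}+1.$$
The *order* of a CRN is the largest number of reactant molecules in a reaction. *Bimolecular* means of order at most two.

**Reduction (Factor graphs → convergent CRNs).**

**Theorem 2.1.** *Let $\beta\ge2$. There is a mass-action CRN $\Gamma_{A,B}$ of order at most $r$, with at most*
$$16(K-1)(\beta-1)$$
*species and $O(K^r\beta)$ reactions, that has the following properties. Each rate constant is $1$, $A$ or $B$ times a rational function of $\psi$ with rational coefficients.*

1. *For all $A,B>0$, every nonnegative steady state is positive, and the steady states are in bijection with the BP fixed points of $\mathcal F$. For each surviving variable $i$, the belief ratios $b_i(k)/b_i(0)$ are concentrations of species. All other beliefs and messages are rational functions of the steady state and of $\psi$.*
2. *There is $A_0$, and for each $A\ge A_0$ there is $B_0$, such that the following holds for $B\ge B_0$. Every trajectory with nonnegative initial concentrations converges to a steady state. A steady state is Lyapunov stable if and only if its beliefs are a local minimum of the Bethe free energy of $\mathcal F$.*

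*When $r>2$, the same conclusions hold for a bimolecular CRN with at most $6K^{r-1}(\beta-1)$ further species.*

For $\beta\le1$ the construction uses at most $5(K-1)$ species.

**A matching lower bound.** If arbitrary real rate constants were allowed, one could solve the inference problem beforehand and store the answer in a rate. We therefore take rates in the field $\mathbb K=\mathbb Q(\psi)$ of numbers obtained from the table entries by arithmetic. This covers Napp–Adams networks with rational recycling and production rates, and reductions that multiply and marginalize tables.

**Theorem 2.2.** *Let $\beta\ge2$, let every variable have $K$ states, and let the table entries be algebraically independent over $\mathbb Q$, as they are for almost all tables. Let $\Gamma$ be a mass-action CRN with $N$ species, order at most $q$ (where $q\ge2$), rates in $\mathbb K$, and at least one positive steady state.*

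*Suppose there are a variable $i$ and a rational function $R$ over $\mathbb K$ such that, at each positive steady state, $R$ is defined and equals $b_i(1)/b_i(0)$ for some BP fixed point. Then*
$$N\ \ge\ \frac{(K-1)\beta}{\log_2(2q-1)}.$$
*The same holds if the hypotheses on steady states are imposed only within one stoichiometric compatibility class defined over $\mathbb K$.*

Theorem 2.2 assumes no bundle structure, stability or nondegeneracy. Taking $A$ and $B$ rational in Theorem 2.1 gives the following.

**Corollary 2.3.** *On every connected pairwise factor graph with $K$ states per variable and $\beta\ge2$, and for almost all tables, the least number of species of a bimolecular CRN as in Theorem 2.2 lies between $0.63(K-1)\beta$ and $16(K-1)(\beta-1)$.*

Our networks are thus optimal within a factor of $26$, uniformly in the graph and the alphabet. For arity $r$, they are optimal among networks of order $r$ within a factor of $16\log_2(2r-1)$.

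**Gains over retraction.** The table counts species for two families on which retraction removes nothing (Example B.2).

| Model | M–SP | Theorem 2.1 | Bimolecular lower bound |
|---|---|---|---|
| Two variables joined by three paths of $n$ pairwise factors | $12n(K+1)$ | $16(K-1)$ | $1.26(K-1)$ |
| Binary $n\times n$ grid, $n\ge3$ | $24n(n-1)$ | $11n^2-12n-20$ | $0.63(n-1)^2$ |

## 3. Background

**Belief propagation.** Number the states of each variable from $0$. Messages matter only up to scale, so we set their entry at state $0$ equal to $1$. Products and quotients of vectors are taken entrywise. A *BP fixed point* is a positive solution of
$$x_{ia}=\prod_{c\ni i,\ c\ne a}y_{ci},\qquad m_{ai}(0)\,y_{ai}=m_{ai},\qquad m_{ai}(k):=\sum_{\sigma:\,\sigma_i=k}\psi_a(\sigma)\prod_{j\in a\setminus i}x_{ja}(\sigma_j).\tag{1}$$
Put $p_i=\prod_{a\ni i}y_{ai}$ and $\hat p_i=p_i/\sum_kp_i(k)$. The beliefs are $b_i=\hat p_i$ and $b_a\propto\psi_a\prod_{i\in a}x_{ia}$. In particular $p_i(k)=b_i(k)/b_i(0)$.

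**Bethe free energy.** Let $H$ denote entropy. The Bethe free energy (Yedidia et al., 2005) is
$$F_{\rm B}(b)=\sum_a\sum_\sigma b_a(\sigma)\log\frac{b_a(\sigma)}{\psi_a(\sigma)}+\sum_i(\deg i-1)H(b_i).$$
Its domain is the set of positive, *locally consistent* families of distributions: $b_i$ is the marginal of $b_a$ whenever $i\in a$.

**Mass action.** A reaction runs at its rate constant times the product of its reactant concentrations. A CRN of order $q$ thus defines a polynomial vector field of degree at most $q$, whose flow preserves the nonnegative orthant.

## 4. Cutting the Factor Graph

Let $S$ be a nonempty set of variables such that $G-S$ is a forest. These are the *surviving* variables. A *leg* of a component $T$ of $G-S$ is an edge $e$ joining $T$ to a variable $i(e)\in S$. A component with at least two legs is a *cluster*. Let $d_i$ be the number of cluster legs at $i$, and let $L=\sum_{i\in S}d_i$.

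**Lemma 4.1 (Small cut).** *If $\beta\ge2$, then $S$ can be chosen so that every cluster has at most $r$ legs, every $d_i\ge2$, and*
$$L\le6(\beta-1),\qquad L-|S|\le4(\beta-1).$$

Give each leg $e$ of $T$ a private copy $\sigma_e$ of the variable $i(e)$, even if several legs end at the same variable. Let $\Psi_T(\sigma)>0$ be the product of the factors in $T$, summed over the variables in $T$. For vectors $x_e$ on the legs, with $x_e(0)=1$, put
$$m_e(k)=\sum_{\sigma:\,\sigma_e=k}\Psi_T(\sigma)\prod_{f\ne e}x_f(\sigma_f).$$
Let $h_i$ be the product of $\Psi_T/\Psi_T(0)$ over the one-leg components at $i$.

**Lemma 4.2 (Fixed points).** *Restriction to the cluster legs is a bijection from the BP fixed points of $\mathcal F$ to the positive solutions of*
$$x_ey_e=p_{i(e)},\qquad m_e(0)\,y_e=m_e,\qquad p_i=h_i\prod_{\text{cluster legs }e\text{ at }i}y_e.\tag{2}$$
*Its inverse is rational in the solution and in $\psi$.*

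Now let $p=(p_i)_{i\in S}$ be any positive family with $p_i(0)=1$. For vectors $\theta_e$ with $\theta_e(0)=0$, define
$$\Lambda_T(p,\theta)=\log\sum_\sigma\Psi_T(\sigma)\exp\Big(\sum_e\theta_e(\sigma_e)\Big)-\sum_e\langle\hat p_{i(e)},\theta_e\rangle,$$
where $e$ runs over the legs of $T$.

**Lemma 4.3 (Reduced free energy).** *Each $\Lambda_T(p,\cdot)$ has positive definite Hessian and a unique minimizer $\theta^*(p)$, which is analytic in $p$. The vectors $x_e^*=\exp\theta_e^*$ and $y_e^*=p_{i(e)}/x_e^*$ form the unique positive solution of the first two equations of (2). Summing over all components, put*
$$\Phi(p)=-\sum_T\Lambda_T(p,\theta^*(p))+\sum_{i\in S}(\deg i-1)H(\hat p_i).$$
*In the coordinates $\hat p_i(k)$, $k\ge1$,*
$$\frac{\partial\Phi}{\partial\hat p_i(k)}=-\log s_i(k),\qquad s_i:=\frac{h_i}{p_i}\prod_{\text{cluster legs }e\text{ at }i}y_e^*.\tag{3}$$
*A BP fixed point is a local minimum of $F_{\rm B}$ if and only if its $p$ is a local minimum of $\Phi$.*

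## 5. The Reduced Network and Its Dynamics

### 5.1 Species and reactions

Take $S$ from Lemma 4.1. If $\beta\le1$, take a single variable instead, lying on the cycle if there is one. We use the same symbol for a species and its concentration. Species are introduced only for states $k\ge1$.

**(C1) Outgoing messages.** Each cluster leg $e$ has species $y_e(k)$ with
$$\dot y_e(k)=A\big(m_e(k)-m_e(0)\,y_e(k)\big).$$
To realize this, fix an assignment $\tau$ of the other legs of the cluster. Let $X_\tau$ be the sum, possibly empty, of the species $x_f(\tau_f)$ with $\tau_f\ne0$. Include the reactions
$$X_\tau\xrightarrow{A\Psi_T(k,\tau)}X_\tau+y_e(k),\qquad X_\tau+y_e(k)\xrightarrow{A\Psi_T(0,\tau)}X_\tau.$$

**(C2) Incoming messages.** Each cluster leg has species $x_e(k)$ with
$$\dot x_e=B\big(p_{i(e)}-y_ex_e\big).$$
For each state, the reactions are $p\to p+x$ and $y+x\to y$, both at rate $B$.

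**(C3) Beliefs.** Let $e_1,\dots,e_d$ be the cluster legs at $i\in S$, and write $w_1=y_{e_1}$. Introduce species $w_j(k)$ for $2\le j\le d-1$, and $p_i(k)$, with
$$\dot w_j=B\big(w_{j-1}y_{e_j}-w_j\big),\qquad \dot p_i=h_iw_{d-1}y_{e_d}-p_i.$$
Each equation comes from two reactions of the forms $u+v\to u+v+w$ and $w\to\varnothing$. If $\beta=0$, the only equation is $\dot p_i=h_i-p_i$.

The network (C1)–(C3) has order at most $r$. The next step lowers the order to two.

**(C4) Optional monomial species.** In each cluster, consider the assignments of nonzero states to at least two, but not all, of its legs. Give each one a species $w$ with $\dot w=B(w'x-w)$. Here $x$ is the species of its last leg, and $w'$ is the species of the assignment with that leg removed. In (C1), replace each $X_\tau$ having two or more terms by its species $w$.

**Lemma 5.1 (Absorbing box).** *There is a compact, forward invariant box $Q$ in the open positive orthant, independent of $A$ and $B$, that every nonnegative trajectory enters. All steady states lie in its interior.*

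### 5.2 Descent functions

Below, $c$ and $C$ denote positive constants that may change from line to line.

**Definition 5.2.** Let $f$ and $V$ be analytic near a compact box $Q$. We call $V$ a *descent function* for the vector field $f$ if, on $Q$,
$$\nabla V\cdot f\le-c|f|^2,\qquad|\nabla V|\le C|f|.$$

**Lemma 5.3.** *Let $V$ be a descent function for $f$ on a forward invariant box $Q$. Every trajectory in $Q$ converges to a zero of $f$. An interior zero is Lyapunov stable if and only if it is a local minimum of $V$.*

**Lemma 5.4 (Adding fast species).** *Let $f,g,W$ be analytic near a product of compact boxes $Q_1\times Q_2$. Let $v^*:Q_1\to\operatorname{int}Q_2$ be analytic, and put $\xi=v-v^*(u)$. Suppose that $g$ and $W$ vanish when $\xi=0$, and that*
$$W\ge0,\qquad\nabla_vW\cdot g\le-c|\xi|^2.$$
*If $V$ is a descent function for $f_0(u)=f(u,v^*(u))$, then $V+W$ is a descent function for $(f,\kappa g)$ for all large $\kappa$. Moreover, $(u,v^*(u))$ is a local minimum of $V+W$ if and only if $u$ is a local minimum of $V$.*

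Theorem 2.1 follows by starting from $\Phi$ and applying Lemma 5.4 twice.

## 6. Algebraic Degree and the Lower Bound

A small network has a steady state of small algebraic degree, whereas every belief ratio has large degree. The first statement uses the critical point method of real algebraic geometry (Basu et al., 2006).

**Lemma 6.1.** *Let $\mathbb K$ be a subfield of $\mathbb R$. Let $g_1,\dots,g_n\in\mathbb K[x_1,\dots,x_N]$ have degree at most $q$ and a common positive zero. Then they have a common positive zero $\bar x$ such that, for every rational function $R$ over $\mathbb K$ defined at $\bar x$, the number $R(\bar x)$ has degree at most $(2q-1)^N$ over $\mathbb K$.*

**Proposition 6.2.** *Let $\mathcal F$ be as in Theorem 2.2. At every BP fixed point and every variable $i$, the number $p_i(1)$ satisfies no nonzero polynomial over $\mathbb Q(\psi)$ of degree less than $2^{(K-1)\beta}$.*

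## Future Work

The thresholds $A_0$ and $B_0$ come from compactness. We have not estimated them or the time to convergence. The lower bound concerns exact computation, and approximate beliefs may be cheaper. For bimolecular networks and $r>2$, our bounds agree in $\beta$ but leave the dependence on $K$ open.

## Appendix A. Proofs

### A.1 The cut

**Proof of Lemma 4.1.** Call a node of the 2-core of $G$ a *branch node* if its degree in the core is at least three. The core satisfies $\sum(\deg-2)=2(\beta-1)$, so the number $n_b$ of branch nodes lies between $1$ and $2(\beta-1)$. The edges of the core split into $n_b+\beta-1\le3(\beta-1)$ *chains*. These are paths, possibly closed, that join branch nodes through nodes of degree two.

Let $S$ contain every branch variable, and one interior variable of each chain whose two ends are factors. Such a variable exists because $G$ is bipartite. Every chain meets $S$, and every cycle is a union of chains. Hence $G-S$ is a forest.

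A component of $G-S$ that misses the core is a pendant tree and has one leg. A component that meets the core has only core edges as legs, and it contains at most one branch node. If it contains none, it meets the core in a path and has two legs. Otherwise it meets the core in a subdivided star centered at a factor, and it has between three and $r$ legs. It follows that $d_i$ is the degree of $i$ in the core, so $d_i\ge2$.

Each chain contains at most two edges incident to $S$. Thus $L\le6(\beta-1)$, and the number $n_c$ of clusters is at most $3(\beta-1)$. Contracting the clusters and deleting the one-leg components preserves connectedness and cycle rank. Therefore $L-|S|=\beta-1+n_c\le4(\beta-1)$. ∎

**Proof of Lemma 4.2.** Fix the messages $x_e$ entering a component $T$. Since $T$ is a tree, (1) determines all messages inside and leaving $T$ by a recursion of rational operations. By distributivity, the message leaving along $e$ is $m_e/m_e(0)$. For a one-leg component this is $\Psi_T/\Psi_T(0)$, whatever message enters.

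The remaining equations of (1) say that $x_ey_e$ is the product of all messages entering $i(e)$. On cluster legs they give the other two equations of (2). On the remaining legs they determine $x_e$. ∎

**Proof of Lemma 4.3.** Put $x=\exp\theta$, and let $\mu\propto\Psi_T\prod_ex_e$ be the resulting distribution on the legs. The Hessian of $\Lambda_T$ is the covariance matrix under $\mu$ of the indicators $\mathbf 1[\sigma_e=k]$, $k\ge1$. It is positive definite because $\mu$ has full support. Also
$$\Lambda_T\ge\log\min\Psi_T+\sum_e\Big(\max_k\theta_e(k)-\langle\hat p_{i(e)},\theta_e\rangle\Big),$$
which tends to infinity with $|\theta|$. So there is a unique minimizer, and it is analytic by the implicit function theorem.

The marginal $\mu_e$ is proportional to $x_em_e$, and
$$\partial\Lambda_T/\partial\theta_e(k)=\mu_e(k)-\hat p_{i(e)}(k).\tag{4}$$
The gradient therefore vanishes exactly when $x_em_e/m_e(0)=p_{i(e)}$ for all $e$. This identifies $x^*$ and $y^*$.

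By stationarity of $\theta^*$, the derivative in (3) equals $\sum_e\theta_e^*(k)-(\deg i-1)\log p_i(k)$, where $e$ runs over all legs at $i$. Substituting $\theta_e^*=\log p_i-\log y_e^*$ gives (3).

Let $b$ be positive and locally consistent, and put $p_i=b_i/b_i(0)$ for $i\in S$. Together with its private leg variables, $T$ is a tree factor graph. Hence
$$\pi_T=\prod_{a\in T}b_a\prod_{j\in T}b_j^{1-\deg j}$$
is a distribution with marginals $b_a$, and
$$F_{\rm B}(b)=\sum_T\mathbb E_{\pi_T}\log\frac{\pi_T}{\prod_{a\in T}\psi_a}+\sum_{i\in S}(\deg i-1)H(b_i).$$
Let $\pi_T^*\propto\prod_{a\in T}\psi_a\prod_ex_e^*$. The leg marginals of $\pi_T$ are the $\hat p_{i(e)}$, so the term for $T$ equals $\mathrm{KL}(\pi_T\|\pi_T^*)-\Lambda_T(p,\theta^*)$. Thus
$$F_{\rm B}(b)=\Phi(p)+\sum_T\mathrm{KL}(\pi_T\|\pi_T^*)\ge\Phi(p).$$

Each $\pi_T^*$ factorizes over its tree and has the same leg marginals. The marginals of the $\pi_T^*$ therefore form a locally consistent family $b^*(p)$ with $F_{\rm B}(b^*(p))=\Phi(p)$. At a BP fixed point we have $x=x^*(p)$, so the beliefs are $b^*(p)$. The maps $b\mapsto p$ and $p\mapsto b^*(p)$ are continuous, and the statement on local minima follows. ∎

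### A.2 The dynamics

**Proof of Lemma 5.1.** Let $\rho\ge1$ bound the ratio of any two entries of a cluster table. The sums $m_e(k)$ and $m_e(0)$ are linear combinations of the same nonnegative quantities, one of which is the constant $1$. This remains true under (C4). At every nonnegative state, therefore,
$$\rho^{-1}\le m_e(k)/m_e(0)\le\rho,\qquad m_e(0)\ge\Psi_T(0,\dots,0)>0.$$
Assign to each $y_e(k)$ the interval $[1/(2\rho),2\rho]$.

Order the other species as follows: the products in (C3), then $p$, then $x$, then the species of (C4), with products listed by increasing length. Each obeys an equation
$$\dot v=\kappa(\alpha-\gamma v),\qquad\kappa\in\{1,B\},\tag{5}$$
where $\alpha$ and $\gamma$ are monomials with positive coefficients in $y$ and the earlier species. Assign to $v$ the interval $[\frac12\min\alpha/\gamma,\ 2\max\alpha/\gamma]$, with extrema taken over the intervals already assigned. Let $Q$ be the product of all the intervals.

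Along a trajectory $y$ is bounded. By induction on (5), no species blows up in finite time. Each $y_e(k)$ then enters its interval and stays there, and by induction so does every other species. The same induction gives forward invariance and places every steady state in the interior. ∎

**Proof of Lemma 5.3.** Fix $z^*\in Q$ and normalize $V(z^*)=0$. Łojasiewicz's gradient inequality for real analytic functions gives a closed ball $U$ about $z^*$ and $\vartheta\in(0,1)$ such that $|V|^\vartheta\le C|\nabla V|$ on $U$. While a trajectory lies in $U$ and $V>0$,
$$-\frac{d}{dt}V^{1-\vartheta}\ge c\frac{|f|^2}{|\nabla V|}\ge c|f|.$$
A trajectory is stationary on any time interval where $V$ is constant. Hence a piece of trajectory in $U\cap\{V\ge0\}$ that starts at $z$ has length at most $CV(z)^{1-\vartheta}$. Given a smaller ball about $z^*$, a trajectory that starts close enough to $z^*$ thus cannot leave that ball while $V\ge0$.

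If $z^*$ is an accumulation point of a trajectory as $t\to\infty$, then $V\ge0$ along the whole trajectory. The trajectory therefore converges to $z^*$, which must be a zero of $f$. If $z^*$ is a local minimum, the same length bound gives stability.

If $z^*$ is an interior zero but not a local minimum, there are initial points arbitrarily close to it with $V<0$. Their limits have $V<0$ and $\nabla V=0$, so they lie outside $U$. Hence $z^*$ is unstable. ∎

**Proof of Lemma 5.4.** On the graph of $v^*$ we have $\nabla_vW=0$, since $W$ has an interior minimum in $v$ there. Differentiating $W(u,v^*(u))=0$ then gives $\nabla_uW=0$. By the mean value theorem, $|\nabla W|$, $|g|$ and $|f-f_0|$ are all at most $C|\xi|$. Consequently
$$\nabla(V+W)\cdot(f,\kappa g)\le-c|f_0|^2+C|f_0||\xi|+C|\xi|^2-c\kappa|\xi|^2.$$
For large $\kappa$, the right side is at most $-\frac c2(|f_0|^2+|\xi|^2)$.

The inequality $c|\xi|^2\le|\nabla_vW||g|$ gives $|g|\ge c|\xi|$. For fixed $\kappa$, the norm $|(f,\kappa g)|$ is therefore comparable to $|f_0|+|\xi|$. Also $|\nabla(V+W)|\le C(|f_0|+|\xi|)$. Both descent inequalities follow.

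The last assertion holds because $V+W\ge V$, with equality on the graph of the continuous map $v^*$. ∎

**Proof of Theorem 2.1.** The number of species in (C1)–(C3) is at most
$$(K-1)\Big(2L+\sum_{i\in S}(d_i-1)\Big)\le16(K-1)(\beta-1),$$
by Lemma 4.1. A cluster with $\ell$ legs has at most $\ell K^{r-1}$ assignments that contain a zero, so (C4) adds at most $LK^{r-1}$ species. There are at most $2K^r$ reactions per leg in (C1), and two reactions for each of the other species.

By Lemma 5.1, all steady states are positive. At a steady state each product species equals its intended product, and the remaining equations are exactly (2). Lemma 4.2 now proves part 1.

For part 2 we build a descent function in three steps, on the corresponding factors of the box $Q$.

*Step 1: beliefs.* Consider the system $\dot p_i=p_i(s_i-1)$, with $s_i$ as in (3), and call its vector field $f_0$. Note that $s_i(0)=1$. Along this flow,
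$$\tfrac{d}{dt}\hat p_i(k)=\hat p_i(k)\big(s_i(k)-\langle\hat p_i,s_i\rangle\big).$$
By (3),
$$\nabla\Phi\cdot f_0=-\frac12\sum_i\sum_{k,l}\hat p_i(k)\hat p_i(l)\big(s_i(k)-s_i(l)\big)\big(\log s_i(k)-\log s_i(l)\big).$$
Every summand is nonnegative. Keeping those with $l=0$ and using compactness gives $\nabla\Phi\cdot f_0\le-c|f_0|^2$. Moreover $|\nabla\Phi|\le C|\log s|\le C|f_0|$. So $\Phi$ is a descent function for $f_0$.

*Step 2: outgoing messages.* Take $u=p$ and $v=y$, with
$$f_i=h_i\prod_ey_e-p_i,\qquad g_e=m_e-m_e(0)y_e,$$
where $m_e$ is evaluated at $x=p/y$. The zero $y^*(p)$ of $g$ has entries in $[1/\rho,\rho]$, so it is interior. Put $\theta=\log(p/y)$ and
$$W_1=\sum_{\text{clusters }T}\big(\Lambda_T(p,\theta)-\Lambda_T(p,\theta^*(p))\big)\ge0.$$

Let $t_e=\mu_e/\hat p_{i(e)}$. Then $t_e(k)/t_e(0)=m_e(k)/(m_e(0)y_e(k))$. With $p$ fixed, the flow $\dot y=g$ thus satisfies
$$\dot\theta_e(k)=m_e(0)\big(1-t_e(k)/t_e(0)\big).$$
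Using (4) and $\sum_k\hat p_{i(e)}(k)(t_e(k)-1)=0$, we obtain
$$\nabla_yW_1\cdot g=-\sum_e\frac{m_e(0)}{t_e(0)}\sum_k\hat p_{i(e)}(k)\big(t_e(k)-1\big)^2\le-c\sum_T|\nabla_\theta\Lambda_T|^2.$$
The Hessians of the $\Lambda_T$ are uniformly positive definite on compact sets. The right side is therefore at most $-c|\theta-\theta^*|^2$, and hence at most $-c|y-y^*|^2$. By Lemma 5.4, $\Phi+W_1$ is a descent function for $(f,Ag)$ for all $A\ge A_0$.

*Step 3: the remaining species.* Fix such an $A$, and take $u=(p,y)$. List the other species as $v_1,v_2,\dots$ in the order used for Lemma 5.1. They obey $\dot v_j=Bg_j$, where
$$g_j=\alpha_j(u,v_1,\dots,v_{j-1})-\gamma_j(u)v_j,\qquad\gamma_j\ge c.$$
Solving $g=0$ successively gives an analytic map $v^*(u)$, which is interior by the choice of $Q$. At $v=v^*(u)$, the equations for $u$ are those of Step 2.

Put $W_2=\sum_j\lambda^j\xi_j^2$, with $0<\lambda<1$. We have $|g_j+\gamma_j\xi_j|\le C\sum_{l<j}|\xi_l|$, and $\lambda^j\le\sqrt\lambda\,\lambda^{j/2}\lambda^{l/2}$ for $l<j$. Therefore
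$$\nabla_vW_2\cdot g\le(-c+C\sqrt\lambda)\,W_2,$$
with $c$ and $C$ independent of $\lambda$. Fix $\lambda$ small. By Lemma 5.4, $\Phi+W_1+W_2$ is a descent function for $\Gamma_{A,B}$ on $Q$ for all $B\ge B_0$.

Lemmas 5.1 and 5.3 give convergence. By Lemmas 5.3 and 5.4, a steady state is stable exactly when its $p$ is a local minimum of $\Phi$. Lemma 4.3 completes the proof. ∎

### A.3 The lower bound

**Proof of Lemma 6.1.** Let $x^0$ be a positive zero. Choose $a\in\mathbb Q^N$ so close to $x^0$ that the closed $\ell^{2q}$-ball with center $a$ and radius $\|x^0-a\|_{2q}$ lies in the open positive orthant. For $\eta>0$, let $x^\eta$ minimize over $\mathbb R^N$ the coercive polynomial
$$J_\eta(x)=\sum_lg_l(x)^2+\eta\sum_j(x_j-a_j)^{2q}.$$
Comparison with $x^0$ shows that $x^\eta$ lies in the ball and that $\sum_lg_l(x^\eta)^2=O(\eta)$. Along some sequence $\eta\to0$, the points $x^\eta$ therefore converge to a positive common zero $\bar x$.

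Now treat $\eta$ as an indeterminate. The part of $\partial_jJ_\eta$ of degree $2q-1$ is $2q\eta x_j^{2q-1}$ plus a form independent of $\eta$. The resultant of these $N$ forms is a nonzero polynomial in $\eta$, since its leading coefficient is the resultant of the forms $2qx_j^{2q-1}$. So the equations $\nabla J_\eta=0$ have no solution at infinity. By Bézout's theorem, the algebra $\mathbb K(\eta)[x]/(\nabla J_\eta)$ has dimension $D=(2q-1)^N$.

Write $R=R_1/R_2$ with $R_2(\bar x)\ne0$. In this algebra there is a nontrivial linear relation
$$\sum_{j=0}^D\lambda_j(\eta)R_1^jR_2^{D-j}=0.$$
After rescaling, the $\lambda_j$ lie in $\mathbb K[\eta]$ and do not all vanish at $0$. The relation holds at $x^\eta$ for all but finitely many $\eta$. Passing to the limit gives $\sum_j\lambda_j(0)R(\bar x)^j=0$. ∎

**Proof of Proposition 6.2.** We show that a polynomial satisfied by $p_i(1)$ must also vanish at complex fixed points. We then exhibit many complex fixed points with distinct values of $p_i(1)$.

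*Step 1: irreducibility.* Let $n$ be the number of table entries. Let $\mathcal X$ be the set of complex pairs $(\psi,y)$ that satisfy (1), have all entries of $y$ nonzero, and have $\sum_{k\ge0}p_j(k)\ne0$ for every variable $j$.

For fixed $y$, the equations are linear in $\psi$. In the rescaled unknowns $u_a=\psi_a\prod_{j\in a}x_{ja}$, they read
$$\sum_{\sigma_j=k}u_a(\sigma)=p_j(k)\sum_{\sigma_j=0}u_a(\sigma),\qquad j\in a,\ k\ge1.$$
These equations are linearly independent. Indeed, different factors involve different unknowns. For one factor, a relation with coefficients $\lambda_{jk}$ says that $\sum_{j\in a}\varphi_j(\sigma_j)=0$ for all $\sigma$, where
$$\varphi_j(k)=\lambda_{jk}\quad(k\ge1),\qquad\varphi_j(0)=-\sum_{k\ge1}\lambda_{jk}p_j(k).$$
Each $\varphi_j$ must then be a constant $c_j$, and $c_j\sum_{k\ge0}p_j(k)=0$ forces $c_j=0$.

There are as many equations as free entries of $y$. Thus $\mathcal X$ is a vector bundle over a Zariski open set of messages. It is smooth, irreducible, of dimension $n$, and defined over $\mathbb Q$.

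The given fixed point is a point of $\mathcal X$ with $n$ algebraically independent coordinates. It therefore lies on no proper subvariety defined over $\mathbb Q$. Suppose that $P(\psi,p_i(1))=0$ there, for a nonzero polynomial $P$ with rational coefficients. Then this identity holds on all of $\mathcal X$.

*Step 2: special tables.* Fix a spanning tree of $G$. For each of the $\beta$ other edges $e$, let $M_e$ be the symmetric $K\times K$ matrix with ones on the diagonal, with
$$M_e(0,k)=M_e(k,0)=\delta\omega_{ek}\qquad(k\ge1),$$
and with zeros elsewhere. The weights $\omega_{ek}>0$ will be chosen in Step 4.

Define $\psi_a^\delta$ to vanish unless all tree neighbors of $a$ have a common state $l$. In that case let it equal $\prod M_e(\sigma_j,l)$, the product running over the non-tree edges $e=(j,a)$. Multiply one of the factors by $h(l)$, where $h(0)=1$ and $h(l)=4^{1-\beta}$ for $l\ge1$.

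On a non-tree edge $e$, write $y_e$ and $x_e$ for the two messages, and put $z_e=M_ex_e/(M_ex_e)(0)$. Consider nonzero messages at which these denominators, the entries of $z_e$, and all $m_{aj}(0)$ are nonzero. The tree consists of equality constraints. Its inputs are $h$, the $y_e$ at the variable ends of non-tree edges, and the $z_e$ at their factor ends. The equations on the tree say that each tree message is the product of the inputs on its sending side.

All variables therefore have the same vector
$$p=h\prod_ey_ez_e,$$
and the remaining BP equations are $y_e\propto M_e(p/z_e)$ and $z_e\propto M_e(p/y_e)$. Writing states $k,l\ge1$ as subscripts, these are
$$y_{ek}z_{ek}\Big(1+\delta\sum_l\omega_{el}\frac{p_l}{z_{el}}\Big)=p_k+\delta\omega_{ek}z_{ek}\tag{6}$$
and the same equation with $y$ and $z$ exchanged. For $\delta\ne0$, the second equation may be replaced by the difference of the two, divided by $\delta$:
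$$y_{ek}z_{ek}\sum_l\omega_{el}p_l\Big(\frac1{z_{el}}-\frac1{y_{el}}\Big)=\omega_{ek}(z_{ek}-y_{ek}).\tag{7}$$

*Step 3: many isolated solutions.* At $\delta=0$, each of the $2^{(K-1)\beta}$ sign patterns $\epsilon_{ek}=\pm1$ gives a solution of (6)–(7):
$$y_{ek}=z_{ek}=2\epsilon_{ek},\qquad p_k=4.$$
We claim that the Jacobian in $(y,z)$ is invertible there. Take a vector $(dy,dz)$ in its kernel.

Linearizing (6) gives $d\log(y_{ek}z_{ek})=d\log p_k$. Summing over $e$ gives $(\beta-1)\,d\log p_k=0$. Since $\beta\ge2$, it follows that $dy+dz=0$.

Put $D_{ek}=\omega_{ek}(dy_{ek}-dz_{ek})$. Linearizing (7) gives $D_{ek}=-4\sum_lD_{el}$. Summing over $k$ shows that $\sum_lD_{el}=0$, so $D=0$. Hence $dy=dz=0$, which proves the claim.

By the implicit function theorem, each sign pattern continues to an isolated solution for small $\delta\ne0$. The denominators in Step 2 are $1+O(\delta)$, all messages are nonzero, and each $p_k$ is close to $4$. We thus obtain points of $\mathcal X$ that are isolated in the fiber over $\psi^\delta$.

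*Step 4: distinct values.* Differentiate the logarithm of (6) in $\delta$ at $0$:
$$\big(\log y_{ek}z_{ek}\big)'+2\sum_l\omega_{el}\epsilon_{el}=(\log p_k)'+\tfrac12\omega_{ek}\epsilon_{ek}.$$
Take $k=1$ and sum over $e$:
$$(\beta-1)(\log p_1)'=\sum_e\Big(\tfrac32\omega_{e1}\epsilon_{e1}+2\sum_{l\ge2}\omega_{el}\epsilon_{el}\Big).$$
Choose the weights so that the coefficients on the right are distinct powers of two. Different sign patterns then give different derivatives. For small $\delta\ne0$, our $2^{(K-1)\beta}$ points therefore have distinct values of $p_i(1)$.

*Step 5: conclusion.* Choose neighborhoods of these points in $\mathcal X$ on which $p_i(1)$ has pairwise disjoint ranges. A holomorphic map between manifolds of equal dimension is open at any point that is isolated in its fiber. So the projection of each neighborhood to table space contains a neighborhood of $\psi^\delta$.

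Choose $\psi$ in all of these projections such that $P(\psi,\cdot)$ is not the zero polynomial. By Step 1, this polynomial has at least $2^{(K-1)\beta}$ distinct roots. Hence $P$ has at least that degree in its last variable. ∎

**Proof of Theorem 2.2.** Apply Lemma 6.1 to the steady-state equations, together with the linear equations of the compatibility class if one is specified. This gives a positive steady state at which $R$ has degree at most $(2q-1)^N$ over $\mathbb K$. By hypothesis, that value is $p_i(1)$ at a BP fixed point. Proposition 6.2 gives $(2q-1)^N\ge2^{(K-1)\beta}$. ∎

## Appendix B. Examples

**Example B.1 (Extinction in a retracted network).** Take the complete graph on four binary variables, with all pairwise tables equal to $1$. No retraction applies. Compile it as in M–SP, with recycling and production rates $1$, and give each bundle total concentration $c<1/2$.

Let $M$ be the largest concentration of a coordinate species. A sum coordinate is produced at rate at most $2cM$, and a product coordinate at rate at most $c^2M$. Each is recycled with rate constant $1$, so $M$ decays exponentially. This compatibility class thus has no positive steady state, although the model has a BP fixed point. The correspondence in Theorem 5.4 of M–SP must therefore be read across compatibility classes and modulo rescaling of bundles. Theorem 2.1 needs neither qualification.

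**Example B.2 (Species counts).** M–SP use $2(K+1)$ species for each edge of the bipartite core. For pairwise models we use $(K-1)(3L-|S|)$.

- For three paths of $n$ factors, the core has $6n$ edges, while $|S|=2$ and $L=6$.
- For the grid, the core has $4n(n-1)$ edges. The set $S$ omits the four corners, so $|S|=n^2-4$ and $L=4n(n-1)-8$.

These give the table in Section 2.

**Example B.3 (Fewer species at higher order).** At a surviving variable with $K$ states, (C1)–(C3) use $(K-1)(3d_i-1)$ species, against $2d_i(K+1)$ in M–SP. Our count is smaller whenever $K\le5$.

A saving for every $K$ is available if the order may grow. Keep only $p$ and $y$, and use the system of Step 2 in the proof of Theorem 2.1. Multiply $g_e$ by $\prod_{f\ne e}\prod_{l\ge1}y_f(l)$, where $f$ runs over the other legs of the cluster. The system becomes polynomial, and each negative term contains the species being differentiated. It is therefore a mass-action system.

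Along a positive trajectory each $y_f(l)$ moves toward $[1/\rho,\rho]$ whenever it lies outside, so the new factors stay between positive constants. Lemma 5.1 thus holds for positive trajectories. In Step 2, the new factors only multiply the nonpositive summands indexed by $e$. Parts 1 and 2 of Theorem 2.1 therefore hold for positive states.

This network has $(K-1)(d_i+1)$ species per surviving variable. On every graph with a cycle, that is less than three quarters of the M–SP count.
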